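\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium under Time-Inconsistency: A Short Existence Proof by Resolvents and Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

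\begin{document}
\maketitle

\begin{abstract}
Wang, Yu, Zhang and Zhou used vanishing entropy regularization to obtain a stationary relaxed equilibrium, and a strong solution of the equilibrium Hamilton--Jacobi--Bellman (EHJB) system, for time-inconsistent control of the drift of a diffusion over an infinite horizon. We give a short proof of their theorem. A resolvent identity reduces the regularity of the value function to the elliptic theory of exponential discounting. The equilibrium is then a fixed point of one explicit continuous map, which moves probability from worse actions to better ones. No regularization, parabolic regularity theory, set-valued map or measurable selection is needed. We assume a compact action space, a bounded continuous drift, a bounded, uniformly continuous and uniformly elliptic diffusion coefficient, and a continuous reward with integrability and H\"older conditions in time. These hypotheses follow from the original ones. State equations are solved in the weak sense; the result also holds in the strong formulation whenever the closed-loop equations are strongly well posed.
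\end{abstract}

\section{Introduction}

An agent who discounts the future non-exponentially will in general wish to revise a plan that she once found optimal. Following Strotz \cite{Strotz}, one therefore regards her successive selves as players in a game and asks for a policy from which none of them gains by deviating. For diffusions, Yong \cite{Yong} and Bj\"ork, Khapko and Murgoci \cite{BKM} described such equilibria by a nonlocal system of PDEs, here called the equilibrium HJB (EHJB) system. Classical solutions are hard to obtain, in part because a maximizer of the Hamiltonian enters the coefficients and may be neither unique nor continuous.

Wang, Yu, Zhang and Zhou \cite{WYZZ} showed that Sobolev solutions suffice. For a nondegenerate diffusion with controlled drift and infinite horizon, their main theorem \cite[Theorem 4.2, with Theorem 4.1]{WYZZ} provides a stationary relaxed equilibrium whose value function is a strong solution of the EHJB system. Their proof follows a strategy introduced for Markov decision processes in \cite{BHWZ}. It adds an entropy term to the reward, solves the regularized system by a fixed point argument in weighted H\"older spaces, and removes the entropy by a second compactness argument.

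The most direct earlier argument that we know is that of Wang and Zhou \cite{WZ}, for mean field games on a finite horizon. They dispense with entropy and work on a weakly compact set of policies, as we shall. The control part of their proof consists of parabolic Sobolev estimates, a stability theorem for the parabolic equation, the Kakutani--Fan--Glicksberg theorem for the best-response correspondence, and a measurable selection. Also on a finite horizon, L\"u, Ma and Wang \cite{LMW} treat controlled and possibly degenerate volatility by approximating the game with random decision times. In both papers the policies depend on time.

This paper proves the theorem of \cite{WYZZ} by making full use of stationarity. The argument has three steps.

Firstly, we reduce the analysis to exponential discounting. Under a stationary policy $\pi$, the derivative $\partial_tV^\pi$ of the value function is bounded by the integrability of the reward alone, as noted in \cite{WYZZ}. We observe that
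\[
V^\pi(t)=R_1^\pi\big[V^\pi(t)+\partial_tV^\pi(t)+r^\pi(t)\big],
\]
where $R^\pi_1$ is the resolvent of the state process and $r^\pi$ is the reward. The interior elliptic estimate then gives all the required regularity. It also gives the PDE at \emph{every} time, so the EHJB equation on the slice $t=0$ needs no trace argument. Continuity of $V^\pi$ in $\pi$ follows from the exponential case too, because sums of exponentials are dense in $L^1$. See Theorem \ref{thm:value}.

Secondly, we replace the best response by a pairwise comparison. In each state the agent draws an action from $\pi$ and a challenger from a fixed distribution, and switches with probability equal to the gain in the Hamiltonian, truncated to $[0,1]$. This map on policies is single-valued and weakly continuous, and its fixed points maximize the Hamiltonian exactly. One application of the Schauder--Tychonoff theorem solves the EHJB system, with no further limit to take. See Theorem \ref{thm:existence}.

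Finally, we verify the equilibrium property by the It\^o--Krylov formula (Theorem \ref{thm:verification}). This step follows \cite{WYZZ} and takes a few lines once the PDE is known at $t=0$. The proof uses neither the cone condition on the action space, nor Lipschitz continuity in the action, nor H\"older continuity in the state. As a by-product, under the additional hypotheses of \cite{WYZZ}, we recover the subsequential convergence of their regularized equilibria (Proposition \ref{prop:entropy}). We do not reprove the existence of those regularized equilibria, which our proof does not need.

Several ingredients have earlier sources. The topology on policies is Borkar's \cite{Borkar}, used for stochastic differential games in \cite{BG}. Continuity of exponentially discounted values in this topology is known (see \cite{PY}), and we include the proof. Treating the derivative in the evaluation time as a source term, and discounting by sums of exponentials, are familiar devices; see \cite{EL} and \cite[(1.6)]{LMW}. Replacing best responses by a continuous improvement map is Nash's idea \cite{Nash}. Our map is one step of Smith's dynamic \cite{Smith}, which Cheung \cite{Cheung} extended to continuous action sets. It suits the weak topology because it is linear in the policy once the Hamiltonian is given.

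Section \ref{sec:model} sets up the problem and lists the textbook results that we use. Section \ref{sec:value} studies the value function of an arbitrary feedback control. Section \ref{sec:existence} constructs and verifies the equilibrium.

\subsection{Notations}

Let $\T:=[0,\infty)$, fix $\alpha\in(0,1)$, and put $p:=(d+2)/(1-\alpha)$. Open balls are written $B_N(x)$, with $B_N:=B_N(0)$. For a function $f$ of time and other variables, $f(t)$ is its section at time $t$. The symbol $\|\cdot\|$ denotes the supremum norm over all variables not displayed, and $\Cc_b$ is the space of bounded continuous functions on $\R^d\times U$, where $U$ is the action space.

Let $\W$ be the space of functions $v$ on $\R^d$ with $\|v\|_\W:=\sup_x\|v\|_{W^2_p(B_1(x))}<\infty$. We always take continuous versions of Sobolev functions. Since $1-d/p>\alpha$, Morrey's inequality gives
\begin{equation}\label{eq:morrey}
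\|v\|+\|D_xv\|+\sup_{0<|x-y|\le1}\frac{|D_xv(x)-D_xv(y)|}{|x-y|^\alpha}\le C\|v\|_\W .
\end{equation}
For $u$ on $\T\times\R^d$, we write $u\in\Cc^{0,1}_{\alpha/2,\alpha}$ if $u$ and $D_xu$ are bounded and uniformly H\"older continuous, with exponent $\alpha/2$ in $t$ and $\alpha$ in $x$. We write $u\in W^{1,2,\mathrm{ul}}_p$ if $u,\partial_tu,D_xu,D_x^2u$ are bounded in $L^p((t,t+1)\times B_1(x))$ uniformly in $(t,x)$. The norm of $\Cc^1_{\alpha/2}(\T)$ is the sum of the $\alpha/2$-H\"older norms of a function and of its derivative. Unless stated otherwise, constants $C$ depend only on $d$, $\alpha$ and the coefficients $b,\sigma$ below.

\section{Model Setup}\label{sec:model}

Let $U$ be a nonempty compact metric space and $\Pc(U)$ the set of its Borel probability measures. The data are $b:\R^d\times U\to\R^d$, $\sigma:\R^d\to\R^{d\times m}$ and $r:\T\times\R^d\times U\to\R$. For $\varpi\in\Pc(U)$, put
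\[
f^\varpi(t,x):=\int_Uf(t,x,a)\,\varpi(da),\qquad
L^\varpi:=\tfrac12\tr(\sigma\sigma^TD_x^2)+b^\varpi\cdot D_x .
\]
A \emph{feedback control} is a Borel map $\pi:\R^d\to\Pc(U)$. In $f^\pi$ and $L^\pi$ we take $\varpi=\pi(x)$ at the point $x$.

\begin{Assumption}\label{as:r}
The reward $r$ is continuous, and $r(\cdot,x,a)$ is continuously differentiable for each $(x,a)$. There is $K<\infty$ such that, for $0<h\le1$,
\begin{equation}\label{eq:r}
\int_0^\infty\big(\|r(s)\|+\|r_t(s)\|\big)\,ds\le K,\qquad
\int_0^\infty\|r_t(s+h)-r_t(s)\|\,ds\le Kh^{\alpha/2}.
\end{equation}
\end{Assumption}

\begin{Assumption}\label{as:b}
The drift $b$ is bounded and continuous. The matrix $\sigma$ is bounded and uniformly continuous, and $\sigma\sigma^T\ge\eta I$ for some $\eta>0$.
\end{Assumption}

Both assumptions are in force throughout. They follow from Assumptions 2.1, 2.2 and 3.1 of \cite{WYZZ}, with $K=K_1+K_2$ in the notation used there. By \eqref{eq:r} we have $r(t)=-\int_0^\infty r_t(t+s)\,ds$, and therefore
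\begin{equation}\label{eq:rbound}
\|r(t)\|\le K,\qquad \|r(t+h)-r(t)\|\le Kh^{\alpha/2}\quad(0<h\le1).
\end{equation}

An \emph{admissible control} at $x$ is a progressively measurable $\Pc(U)$-valued process $(\pi_s)$ on a filtered probability space that carries a Brownian motion $W$ and a solution of
\begin{equation}\label{eq:sde}
dX_s=b^{\pi_s}(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x.
\end{equation}
Its value is
\[
V^\pi(t,x):=\E_x\int_0^\infty r^{\pi_s}(t+s,X_s)\,ds,\qquad J^\pi(x):=V^\pi(0,x).
\]
A feedback control acts through $\pi_s=\pi(X_s)$. We use three classical facts about diffusions and linear equations.

\begin{itemize}
\item[(F1)] \emph{Weak well-posedness} \cite[Theorems 7.2.1 and 6.2.2]{SV}. For a feedback control $\pi$, equation \eqref{eq:sde} has a weak solution from every $x$, unique in law. These solutions form a time-homogeneous Markov process. Its semigroup $P_s^\pi f(x):=\E_xf(X_s)$ acts on bounded Borel functions.

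\item[(F2)] \emph{Krylov's estimate and the It\^o--Krylov formula} \cite[Sections 2.2 and 2.10]{Krylov}. Under any admissible control, $(s,X_s)$ almost surely spends zero time in a given Lebesgue-null subset of $\T\times\R^d$. If $x\in B_N$, $\tau_N$ is the exit time from $B_N$, and $u\in W_p^{1,2}((0,T)\times B_N)$, then
\[
\E_x\,u(T\wedge\tau_N,X_{T\wedge\tau_N})-u(0,x)=\E_x\int_0^{T\wedge\tau_N}(\partial_t+L^{\pi_s})u(s,X_s)\,ds.
\]

\item[(F3)] \emph{Elliptic $L^p$ theory} \cite[Theorems 9.15 and 9.11]{GT}. Let $\pi$ be a feedback control. For $\lambda\ge0$ and $f\in L^p(B_N)$, the equation $\lambda v-L^\pi v=f$ has a solution in $W^2_p(B_N)$ that vanishes on $\partial B_N$. For every $x$ and every $v\in W_p^2(B_2(x))$,
\[
\|v\|_{W_p^2(B_1(x))}\le C\big(\|v\|_{L^p(B_2(x))}+\|L^\pi v\|_{L^p(B_2(x))}\big).
\]
\end{itemize}

Let $\pi'\otimes_\eps\pi$ be the control that follows an admissible $\pi'$ before time $\eps$ and a feedback $\pi$ afterwards. Conditioning at time $\eps$ and using (F1) gives
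\begin{equation}\label{eq:concat}
J^{\pi'\otimes_\eps\pi}(x)=\E_x\Big[\int_0^\eps r^{\pi'_s}(s,X_s)\,ds+V^\pi(\eps,X_\eps)\Big],
\end{equation}
where $X$ is the state under $\pi'$.

\begin{Definition}\label{def:eq}
A feedback control $\pi^*$ is an equilibrium if, for every $x\in\R^d$ and every admissible $\pi'$,
\[
\limsup_{\eps\downarrow0}\frac{J^{\pi'\otimes_\eps\pi^*}(x)-J^{\pi^*}(x)}{\eps}\le0 .
\]
\end{Definition}

The EHJB system for a pair $(u,\pi^*)$, in the strong (almost everywhere) sense, is
\begin{align}
\partial_tu(0,x)+\sup_{\varpi\in\Pc(U)}\big\{L^\varpi u(0,x)+r^\varpi(0,x)\big\}&=0&&\text{a.e. on }\R^d,\label{eq:ehjb0}\\
\partial_tu(t,x)+L^{\pi^*}u(t,x)+r^{\pi^*}(t,x)&=0&&\text{a.e. on }\T\times\R^d.\label{eq:ehjb}
\end{align}

\begin{Remark}\label{rem:strong}
In \cite{WYZZ}, admissibility requires a unique strong solution of \eqref{eq:sde}, and this property of feedback controls is taken from Veretennikov \cite{Ver}. Whenever it holds, for instance for Lipschitz $\sigma$, our theorems apply unchanged to that formulation. Indeed, values depend only on laws, and every deviation allowed there is allowed here. H\"older continuity of $\sigma$ alone does not ensure strong solvability: for $b=0$ and the coefficients of Barlow \cite{Barlow}, no control is strongly admissible. We use weak solutions in order to cover all the coefficients allowed in \cite{WYZZ}.
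\end{Remark}

\section{Regularity of Value Functions by Resolvents}\label{sec:value}

By (F1) and (F2), changing a feedback control on a Lebesgue-null set does not change its value. Let $\Pi$ be the set of feedback controls modulo such changes, and let $\mu$ be the standard Gaussian measure on $\R^d$. By disintegration, $\pi\mapsto\mu(dx)\pi(x,da)$ identifies $\Pi$ with the set of probability measures on $\R^d\times U$ whose first marginal is $\mu$. We give $\Pi$ the weak topology, generated by the functionals
\[
\langle\phi,\pi\rangle:=\int_{\R^d}\int_U\phi(x,a)\,\pi(x,da)\,\mu(dx),\qquad\phi\in\Cc_b .
\]
This set of measures is convex, closed and tight, so $\Pi$ is compact and metrizable by Prokhorov's theorem. Tightness also shows that
\begin{equation}\label{eq:joint}
\langle\phi_n,\pi_n\rangle\to\langle\phi,\pi\rangle
\end{equation}
whenever $\pi_n\to\pi$ and the $\phi_n\in\Cc_b$ are uniformly bounded and converge to $\phi$ locally uniformly.

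\begin{Theorem}\label{thm:value}
Let Assumptions \ref{as:r} and \ref{as:b} hold.
\begin{itemize}
\item[(i)] Let $\pi\in\Pi$ and $V:=V^\pi$. Then $V(\cdot,x)$ is continuously differentiable for each $x$. For every $t\in\T$ and $0<h\le1$,
\begin{gather}
\begin{aligned}
\|V(t)\|_\W+\|\partial_tV(t)\|&\le CK,\\
\|V(t+h)-V(t)\|_\W+\|\partial_tV(t+h)-\partial_tV(t)\|&\le CKh^{\alpha/2},
\end{aligned}\label{eq:est}\\
\partial_tV(t)+L^\pi V(t)+r^\pi(t)=0\quad\text{a.e. on }\R^d.\label{eq:slice}
\end{gather}
In particular, with bounds independent of $\pi$,
\begin{equation}\label{eq:class}
V\in\Cc^{0,1}_{\alpha/2,\alpha}\cap W_p^{1,2,\mathrm{ul}},\qquad\sup_{x\in\R^d}\|V(\cdot,x)\|_{\Cc^1_{\alpha/2}(\T)}<\infty .
\end{equation}
\item[(ii)] If $\pi_n\to\pi$ in $\Pi$, then $V^{\pi_n}\to V^\pi$ and $D_xV^{\pi_n}\to D_xV^\pi$ locally uniformly on $\T\times\R^d$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:value}}

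Both parts will be deduced from standard properties of the resolvent $R_\lambda^\pi f:=\int_0^\infty e^{-\lambda s}P_s^\pi f\,ds$.

\begin{Lemma}\label{lem:res}
Let $\lambda\ge1$.
\begin{itemize}
\item[(a)] For $\pi\in\Pi$ and bounded Borel $f$ on $\R^d$, the function $R^\pi_\lambda f$ is the only bounded $W^2_{p,\mathrm{loc}}$ solution of $\lambda v-L^\pi v=f$, and $\|R_\lambda^\pi f\|_\W\le C\|f\|$.
\item[(b)] If $\pi_n\to\pi$ and $f\in\Cc_b$, then $R_\lambda^{\pi_n}f^{\pi_n}\to R_\lambda^\pi f^\pi$ pointwise.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $v_N$ be the solution on $B_N$ given by (F3). Applying (F2) to $e^{-\lambda s}v_N$ and letting $T\to\infty$ gives $v_N(x)=\E_x\int_0^{\tau_N}e^{-\lambda s}f(X_s)\,ds$. Thus $|v_N|\le\|f\|/\lambda$, $|L^\pi v_N|\le2\|f\|$ a.e., and $v_N\to R_\lambda^\pi f$ pointwise. By (F3), $\|v_N\|_{W_p^2(B_1(x))}\le C\|f\|$ once $N>|x|+2$. Hence the convergence is also weak in each $W^2_p(B_1(x))$, and the equation and the bound pass to the limit. If $v$ is any bounded $W^2_{p,\mathrm{loc}}$ solution, then (F2) applied to $e^{-\lambda s}v$, with $N,T\to\infty$, gives $v=R_\lambda^\pi f$.

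(b) The functions $v_n:=R_\lambda^{\pi_n}f^{\pi_n}$ are bounded in $\W$. By \eqref{eq:morrey}, any subsequence has a further subsequence that converges to a bounded $v$, weakly in $W^2_p$ and strongly in $C^1$ on every ball. For $\phi\in C_c(\R^d)$, part (a) gives
\[
\int_{\R^d}\phi\,\big(\lambda v_n-\tfrac12\tr(\sigma\sigma^TD_x^2v_n)\big)\,d\mu=\big\langle\phi\,(b\cdot D_xv_n+f),\pi_n\big\rangle .
\]
Passing to the limit with \eqref{eq:joint}, we get $\lambda v-L^\pi v=f^\pi$ a.e. So $v=R^\pi_\lambda f^\pi$ by (a).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:value}(i)]
We have $V(t)=\int_0^\infty P_s^\pi\,r^\pi(t+s)\,ds$. Put $w(t):=\int_0^\infty P_s^\pi\,r_t^\pi(t+s)\,ds$. By \eqref{eq:r},
\[
\|V(t)\|+\|w(t)\|\le K,\qquad\|w(t+h)-w(t)\|\le Kh^{\alpha/2}.
\]
Fubini's theorem gives $V(t+h)-V(t)=\int_t^{t+h}w(s)\,ds$, so $\partial_tV=w$. Next, use the semigroup property and Fubini's theorem, and note that $e^s(r+r_t)(t+s)$ is the derivative of $e^sr(t+s)$ in $s$:
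\begin{align*}
R_1^\pi\big[V(t)+\partial_tV(t)\big]
&=\int_0^\infty P_\theta^\pi\Big[e^{-\theta}\int_0^\theta e^s(r^\pi+r_t^\pi)(t+s)\,ds\Big]d\theta\\
&=\int_0^\infty P^\pi_\theta\big[r^\pi(t+\theta)-e^{-\theta}r^\pi(t)\big]d\theta
=V(t)-R_1^\pi r^\pi(t).
\end{align*}
In other words,
\begin{equation}\label{eq:key}
V(t)=R_1^\pi F(t),\qquad F:=V+\partial_tV+r^\pi .
\end{equation}
The bounds above and \eqref{eq:rbound} give $\|F(t)\|\le2K$ and $\|F(t+h)-F(t)\|\le3Kh^{\alpha/2}$. Lemma \ref{lem:res}(a), applied to $F(t)$ and to $F(t+h)-F(t)$, now yields \eqref{eq:est}. It also yields $V(t)-L^\pi V(t)=F(t)$, which is \eqref{eq:slice}.

Since $t\mapsto V(t)$ is bounded and continuous in $\W$, the spatial derivatives of the sections are the weak spatial derivatives of $V$ on $\T\times\R^d$. So \eqref{eq:class} follows from \eqref{eq:est} and \eqref{eq:morrey}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:value}(ii)]
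The functions $e^{-ks}$, $k=1,2,\dots$, span a dense subspace of $L^1(\T)$: after the substitution $z=e^{-s}$, this is the density of polynomials in $L^1(0,1)$. Fix $t\in\T$. The map $s\mapsto r(t+s)\in\Cc_b$ is continuous and has integrable norm, so it is an $L^1$ limit of $\Cc_b$-valued step functions. Consequently, for each $\eps>0$ there are $f_1,\dots,f_M\in\Cc_b$ with
\[
\int_0^\infty\Big\|r(t+s)-\sum_{k=1}^Me^{-ks}f_k\Big\|\,ds\le\eps,
\qquad\text{and hence}\qquad
\sup_{\tilde\pi\in\Pi}\Big\|V^{\tilde\pi}(t)-\sum_{k=1}^MR_k^{\tilde\pi}f_k^{\tilde\pi}\Big\|\le\eps .
\]
By Lemma \ref{lem:res}(b), $V^{\pi_n}\to V^\pi$ pointwise. The uniform bound in $\Cc^{0,1}_{\alpha/2,\alpha}$ and the Arzel\`a--Ascoli theorem give locally uniform convergence of the functions and their gradients.
\end{proof}

\section{Existence of Equilibrium by Pairwise Comparison}\label{sec:existence}

The next two statements contain Theorems 4.1 and 4.2 of \cite{WYZZ}, with admissibility understood as in Remark \ref{rem:strong}.

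\begin{Theorem}[Verification]\label{thm:verification}
Let Assumptions \ref{as:r} and \ref{as:b} hold, and let $\pi^*$ be a feedback control such that $V^{\pi^*}$ satisfies \eqref{eq:ehjb0}. Then, for all $x\in\R^d$, all admissible $\pi'$ and $0<\eps\le1$,
\[
J^{\pi'\otimes_\eps\pi^*}(x)-J^{\pi^*}(x)\le CK\eps^{1+\alpha/2}.
\]
In particular, $\pi^*$ is an equilibrium.
\end{Theorem}

\begin{Theorem}[Existence]\label{thm:existence}
Let Assumptions \ref{as:r} and \ref{as:b} hold. There is a Borel map $\pi^*:\R^d\to\Pc(U)$ whose value function $V^{\pi^*}$ has the regularity \eqref{eq:class} and is a strong solution of the EHJB system \eqref{eq:ehjb0}--\eqref{eq:ehjb}. This $\pi^*$ is an equilibrium.
\end{Theorem}

For $\pi\in\Pi$, define the bounded continuous function
\[
H_\pi(t,x,a):=b(x,a)\cdot D_xV^\pi(t,x)+r(t,x,a).
\]
By Theorem \ref{thm:value}(i), every pair $(V^\pi,\pi)$ satisfies \eqref{eq:class} and \eqref{eq:ehjb}. Subtracting \eqref{eq:slice} at $t=0$ from \eqref{eq:ehjb0}, we see that $V^\pi$ satisfies \eqref{eq:ehjb0} if and only if
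\begin{equation}\label{eq:max}
\int_UH_\pi(0,x,a)\,\pi(x,da)=\max_{a\in U}H_\pi(0,x,a)\quad\text{for a.e. }x.
\end{equation}

\subsection{Proof of Theorem \ref{thm:existence}}

\begin{proof}
In view of Theorem \ref{thm:verification}, proved below, it suffices to find $\pi\in\Pi$ that satisfies \eqref{eq:max}. Choose a dense sequence $(a_j)_{j\ge1}$ in $U$ and let $\nu:=\sum_j2^{-j}\delta_{a_j}$. Define the gain from switching, and the probability of switching, by
\[
G_\pi(x,a,a'):=H_\pi(0,x,a')-H_\pi(0,x,a),\qquad q_\pi:=\min\{G_\pi^+,1\}.
\]
At the state $x$, draw $a\sim\pi(x)$ and $a'\sim\nu$ independently, and replace $a$ by $a'$ with probability $q_\pi(x,a,a')$. Let $\Phi(\pi)(x)$ be the law of the resulting action. This defines $\Phi:\Pi\to\Pi$, and for $\phi\in\Cc_b$,
\begin{equation}\label{eq:Phi}
\begin{gathered}
\langle\phi,\Phi(\pi)\rangle=\langle\phi,\pi\rangle+\langle\psi_\pi,\pi\rangle,\\
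\psi_\pi(x,a):=\int_U\big[\phi(x,a')-\phi(x,a)\big]\,q_\pi(x,a,a')\,\nu(da').
\end{gathered}
\end{equation}
The functions $\psi_\pi$ are continuous and bounded by $2\|\phi\|$. If $\pi_n\to\pi$, then $\psi_{\pi_n}\to\psi_\pi$ locally uniformly by Theorem \ref{thm:value}(ii). So $\Phi$ is continuous by \eqref{eq:joint}.

The Schauder--Tychonoff theorem \cite[Theorem 5.28]{Rudin} states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Apply it to $\Pi$, inside the finite signed measures on $\R^d\times U$ with the weak topology, to obtain $\pi=\Phi(\pi)$. Taking $\phi=H_\pi(0)$ in \eqref{eq:Phi} gives
\[
\int_{\R^d}\int_U\int_UG_\pi\min\{G_\pi^+,1\}\;\nu(da')\,\pi(x,da)\,\mu(dx)=0 .
\]
The integrand is nonnegative, and it is positive where $G_\pi>0$. Thus, for a.e. $x$ and $\pi(x)$-a.e. $a$, we have $H_\pi(0,x,a_j)\le H_\pi(0,x,a)$ for all $j$. By density and continuity, each such $a$ maximizes $H_\pi(0,x,\cdot)$. This proves \eqref{eq:max}.
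\end{proof}

\subsection{Proof of Theorem \ref{thm:verification}}

\begin{proof}
Write $V:=V^{\pi^*}$ and $H:=H_{\pi^*}$. By \eqref{eq:slice}, for a.e. $(s,y)$ and all $\varpi\in\Pc(U)$,
\[
(\partial_tV+L^\varpi V+r^\varpi)(s,y)=\int_UH(s,y,a)\,\big(\varpi(da)-\pi^*(y,da)\big)=:\Delta(s,y,\varpi).
\]
The function $\Delta$ is bounded. By \eqref{eq:max}, $\Delta(0,y,\cdot)\le0$ for a.e. $y$. By \eqref{eq:est}, \eqref{eq:morrey} and \eqref{eq:rbound}, $\|H(s)-H(0)\|\le CKs^{\alpha/2}$ for $s\le1$. Hence $\Delta(s,y,\cdot)\le CKs^{\alpha/2}$ for a.e. $y$ and all $s\le1$.

Apply (F2) to $V$ under $\pi'$ with $T=\eps$, and let $N\to\infty$ by bounded convergence. The exceptional null sets do not contribute, again by (F2). Together with \eqref{eq:concat}, this gives
\[
J^{\pi'\otimes_\eps\pi^*}(x)-J^{\pi^*}(x)=\E_x\int_0^\eps\Delta(s,X_s,\pi_s')\,ds\le CK\eps^{1+\alpha/2}.\qedhere
\]
\end{proof}

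\subsection{The vanishing entropy limit}

The proof of the main theorem is complete. We add a short derivation of the convergence result of \cite{WYZZ}, under three further hypotheses that hold in the setting of that paper:
\begin{itemize}
\item $U\subset\R^\ell$, and for some $c>0$ we have $\Leb(U\cap B_\rho(a))\ge c\rho^\ell$ for all $a\in U$ and $0<\rho\le1$ (a consequence of the cone condition);
\item $b$ and $r$ are Lipschitz in $a$, uniformly in the other variables;
\item $\delta:\T\to\R$ satisfies Assumption \ref{as:r} in place of $r$.
\end{itemize}
Suppose that a feedback control $\pi$ has densities whose entropy $\Hc(\pi)(x):=-\int_U\pi(x,a)\ln\pi(x,a)\,da$ is bounded in $x$. Let $V_\lambda^\pi$ be its value for the reward $r+\lambda\delta(t)\Hc(\pi)(x)$. The regularized equilibria constructed in \cite{WYZZ} are of the form considered next.

\begin{Proposition}\label{prop:entropy}
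Let Assumptions \ref{as:r}, \ref{as:b} and the three hypotheses above hold, and let $\lambda_n\downarrow0$. Suppose that each $\pi_n$ has bounded entropy and that, with $u_n:=V^{\pi_n}_{\lambda_n}$, the density $\pi_n(x,\cdot)$ is proportional to $\exp(H_n(x,\cdot)/\lambda_n)$, where $H_n:=b\cdot D_xu_n(0)+r(0)$. Then, along a subsequence, $\pi_n$ converges to some $\pi^*$ with the properties in Theorem \ref{thm:existence}, and $(u_n,D_xu_n)\to(V^{\pi^*},D_xV^{\pi^*})$ locally uniformly.
\end{Proposition}

\begin{proof}
Here $C$ may depend on all the data, but not on $n$. Assume $\lambda_n\le1$ and put $e_n:=\lambda_n\|\Hc(\pi_n)\|$. The proof of Theorem \ref{thm:value}(i) does not use continuity of the reward in $(x,a)$. Applied to $\lambda_n\delta\Hc(\pi_n)$, it gives
\begin{equation}\label{eq:close}
\sup_{t\in\T}\|u_n(t)-V^{\pi_n}(t)\|_\W\le Ce_n .
\end{equation}
So $g_n:=\max_aH_n-H_n\ge0$ is $C(1+e_n)$-Lipschitz in $a$. Integrating over the ball of radius $\rho_n:=\lambda_n/(1+e_n)$ around a maximizer of $H_n$, we get $Z_n:=\int_Ue^{-g_n/\lambda_n}da\ge\rho_n^\ell/C$. The form of $\pi_n$ and Jensen's inequality give
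\[
\ln Z_n\le\ln Z_n+g_n^{\pi_n}/\lambda_n=\Hc(\pi_n)\le\ln\Leb(U).
\]
Therefore $e_n+\|g_n^{\pi_n}\|\le C\lambda_n(1+|\ln\lambda_n|+e_n)$, and both terms on the left tend to zero.

Choose a subsequence along which $\pi_n\to\pi^*$ in $\Pi$. The convergence of $(u_n,D_xu_n)$ follows from \eqref{eq:close} and Theorem \ref{thm:value}(ii). Thus $g_n\to g:=\max_aH_{\pi^*}(0)-H_{\pi^*}(0)$ boundedly and locally uniformly. By \eqref{eq:joint}, $\langle g,\pi^*\rangle=\lim_n\langle g_n,\pi_n\rangle=0$. Since $g\ge0$, this is \eqref{eq:max} for $\pi^*$.
\end{proof}

\end{document}
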